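\documentclass[a4paper,leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Price dynamics in a strategic model of trade: the continuous-time
limit exists for three regions and can fail for four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far the passage from discrete to continuous time
extends in the two-region trade model of Iordanov, Stoyanov and Vassilev.
We allow $n$ regions with a common transportation cost, and let each market
serve its local consumer first and the others in any fixed order. For
$n\le 3$ the price paths converge on bounded time intervals as the period
shrinks to zero, for all positive parameters and initial prices. For every
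$n\ge4$ they fail to converge on an open set of such data, where the
long-run price in one region has $n-2$ limit points that can be placed
arbitrarily far apart. A second construction, also on open sets of data,
gives a continuum of limit paths for four regions and a continuum of
limiting steady states for five.
\end{abstract}

\section{Introduction}

The present paper concerns a model of trade due to Iordanov, Stoyanov and
Vassilev \cite{ISV}. Two consumers with fixed incomes compete for one
perishable good, supplied in fixed amounts in their two regions. Imports
bear a cost per unit, and each market serves its local consumer first. A
price falls when goods are left over and rises when local money is left
over. The authors compute the price paths in discrete time and then obtain
a differential system by formally shrinking the period, on the assumption
that the rate of price change is nearly constant over short intervals.
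That rate jumps, however, when a consumer changes supplier, and this can
happen in a fixed proportion of the periods however short they are. We ask
whether the discrete paths nevertheless have a limit.

The answer depends on the number of regions, and we find the exact
threshold. With two or three regions the limit always exists on bounded
time intervals. With four or more there are open sets of economies in
which it does not. The failure affects the steady state itself. Given any
factor, there is a four-region economy in which two arbitrarily short
period lengths lead to long-run prices differing by more than that factor.
In another four-region economy we find all limit paths on an initial time
interval. They form a continuum, because the speed of deflation depends on
the fractional part of $\log(p_2(0)/p_1(0))/\log(1-h)$, where $h$ is the
length of the period. Adding a fifth region produces a continuum of
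limiting steady states.

It is classical that Euler polygons of a discontinuous system converge
along subsequences to solutions of a differential inclusion \cite{Fil},
and such solutions have long been used in models with rationing \cite{Ito}.
It is also known that the inclusion may leave the motion undetermined where
two switching surfaces meet \cite{AS}. The closest work to ours is that of
Dieci and Elia \cite{DE} and of Jeffrey, Kafanas and Simpson \cite{JKS},
who explore Euler's method near such intersections numerically. The latter
reduce it to a piecewise translation of the plane and observe erratic
variation of the resulting speed. Our examples rest on the same kind of
ambiguity. What we add is a proof that the scheme itself has no limit on
open sets of data in an economic model, a description of its limit points,
and a matching convergence theorem. By contrast, in linear Fisher markets
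without rationing, t\^atonnement ends in a neighbourhood of the equilibrium
that shrinks with the step size \cite{NGK}.

Section \ref{sec:model} sets up the model and section \ref{sec:eq}
describes the one-period equilibrium. Section \ref{sec:three} treats at
most three regions, with the case analysis deferred to the appendix.
Section \ref{sec:four} constructs the examples and closes with Theorem
\ref{thm:main}, which collects the results.

\section{The model}\label{sec:model}

There are $n\ge2$ regions. In each period consumer $i$ has income $Y_i>0$,
and market $j$ offers the quantity $q_j>0$ at the price $p_j>0$. One unit
from market $j$ costs consumer $i$
\[
c_{ij}=p_j \quad (i=j),\qquad c_{ij}=p_j+\rho \quad (i\ne j),
\]
where $\rho>0$. The consumers simultaneously place orders within their
budgets, each maximizing the total quantity he receives. Market $j$
executes the orders, as far as its supply allows, according to a fixed
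\emph{priority list} headed by consumer $j$. The order of the foreigners
in these lists is the only ingredient that is absent for $n=2$, and we
allow it to be arbitrary.

Consumer $i$ \emph{ranks} the markets by increasing $c_{ij}$. Ties go to
the home market and are otherwise resolved by a fixed order of the markets.
We select the Nash equilibria in which nobody orders more than he receives,
and a consumer facing equal costs buys first in the market he ranks
earlier. For $n=2$ these are the selection rules SR1 and SR2 of \cite{ISV}.

The selected equilibrium is unique by Proposition \ref{prop:eq} below. Let
$x_{ij}$ be the purchase of consumer $i$ in market $j$, and denote unsold
goods and unspent money by
\[
u_j=q_j-\sum_i x_{ij},\qquad m_i=Y_i-\sum_j c_{ij}x_{ij}.
\]
With periods of length $h\in(0,1)$, prices follow the rule
\begin{equation}\label{eq:rule}
p_j(t+h)=p_j(t)+h\,\frac{m_j-p_j(t)u_j}{q_j},\qquad t=0,h,2h,\dots
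\end{equation}
For $n=2$ this is the rule by which section 5 of \cite{ISV} connects the
discrete model ($h=1$) with the continuous one. Prices remain positive.
We write $p^h(t)$ for the linear interpolation of \eqref{eq:rule} and call
$(Y,q,\rho,p(0))\in(0,\infty)^{3n+1}$ the \emph{data}. Our question is
whether $p^h$ converges as $h\to0$ with the data and the lists held fixed.

\section{Existence and form of equilibrium}\label{sec:eq}

A \emph{regime} is a profile of rankings that occurs at some price vector.
For a regime $R$ and any positive price vector $p$, consider the system
\begin{equation}\label{eq:rec}
x_{ij}=\min\Big\{a_{ij},\
\frac1{c_{ij}}\Big(Y_i-\sum_{l\text{ before }j}c_{il}x_{il}\Big)\Big\},
\qquad a_{ij}=q_j-\sum_{k\text{ ahead of }i}x_{kj}.
\end{equation}
Here ``before'' refers to the ranking of consumer $i$ in $R$, and ``ahead''
to the list of market $j$. We call $a_{ij}$ the amount \emph{available} to
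$i$ in market $j$.

\begin{proposition}\label{prop:eq}
System \eqref{eq:rec} has a unique solution $x^R(p)$, and this solution is
locally Lipschitz in $p$. If $R$ is the regime occurring at $p$, then
$x^R(p)$ is the unique selected equilibrium.
\end{proposition}

\begin{proof}
Let $R$ occur at $p^\circ$. Order the pairs $(i,j)$ by $c_{ij}(p^\circ)$.
Among pairs of equal cost, put those with $i=j$ first, then use the fixed
order of the markets, and then the priority list. Each equation in
\eqref{eq:rec} expresses $x_{ij}$ through earlier pairs. Induction gives a
unique solution, which is nonnegative, respects supplies and budgets, and
is locally Lipschitz.

The amounts available to a consumer do not depend on his own orders. His
only best reply that obeys the selection rules is to go down his ranking,
taking all that is available until his money runs out. This is
\eqref{eq:rec}.
\end{proof}

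We write $u^R(p)$ and $m^R(p)$ for the corresponding leftovers, and say
that $R$ \emph{clears} at $p$ if $u^R(p)=0$. Let $\tau_h\le\infty$ be the
first of the times $0,h,2h,\dots$ at which all markets are sold out.

\begin{lemma}\label{lem:freeze}
\textup{i)} If $m_i^R(p)>0$, then $x^R_{ij}(p)=a_{ij}$ for all $j$. In
particular, consumer $i$ buys all of $q_i$, and $R$ clears at $p$.

\textup{ii)} No price rises before $\tau_h$. If $\tau_h<\infty$ and $m$ is
the unspent money at that time, then the allocation never changes again and
\begin{equation}\label{eq:after}
p^h_j(\tau_h+rh)=p^h_j(\tau_h)+\big(1-(1-h)^r\big)\frac{m_j}{q_j},
\qquad r=0,1,2,\dots
\end{equation}
\end{lemma}

\begin{proof}
If the second term in \eqref{eq:rec} attains the minimum for some $j$, then
$m_i=0$. This proves i) and the first claim in ii).

Suppose $u=0$. The next step changes only the prices $p_i$ with $m_i>0$,
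and in these markets nothing is available to foreigners. Keep the old
allocation at the new prices. A consumer with $m_i>0$ still takes all that
is available and has $(1-h)m_i$ left. Any other consumer faces the same
costs and the same ranking among the markets where something is available
to him. Hence \eqref{eq:rec} holds at the new prices, and \eqref{eq:after}
follows by induction.
\end{proof}

Thus a path consists of a deflationary phase, possibly followed by an
inflationary phase with a frozen allocation. When $\tau_h<\infty$, the
steady state $p^h(\infty)$ is given by \eqref{eq:after}.

\section{Price dynamics with at most three regions}\label{sec:three}

We begin with the deflationary phase. The \emph{stopped path}
$p^h(\min\{t,\tau_h\})$ moves in each period with velocity $G^R(p)$, where
$p$ is the price vector at the start of the period, $R$ is the regime
occurring there, and
\[
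G^R_j(p)=-p_j\,u^R_j(p)/q_j\in[-p_j,0].
\]
As $h\to0$, the stopped paths are uniformly Lipschitz and bounded away from
zero on bounded intervals. Every sequence $h\to0$ therefore has a
subsequence along which they converge locally uniformly. We call any such
limit $P$ a \emph{stopped limit}. Its coordinates are nonincreasing.

A regime is \emph{compatible} with $p$ if no consumer ranks a market before
one that costs him strictly less at $p$. A regime compatible with a point
sufficiently close to $\bar p$ is also compatible with $\bar p$.

\begin{lemma}\label{lem:limit}
Let $P$ be a stopped limit.

\textup{i)} For almost every $t$ we have
$\dot P=\sum_R\lambda_R(t)G^R(P)$, where the weights $\lambda_R(t)\ge0$
sum to one and vanish unless $R$ is compatible with $P(t)$. The function
$\lambda_R$ is a weak-$*$ limit of the indicators of the times at which the
stopped paths use $R$.

\textup{ii)} If $P_i-P_j\le\rho$ at some time, the same holds at all later
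times.
\end{lemma}

\begin{proof}
For i), pass to a subsequence along which all the indicators converge
weak-$*$ in $L^\infty$, and take limits in the integrated equation. This is
allowed because each $G^R$ is continuous. Incompatibility is an open
condition, so incompatible regimes receive weight zero.

For ii), consider a period that starts with $p_i-p_j>\rho$. Every consumer
then ranks $j$ before $i$. If market $j$ is sold out, $p_j$ does not move.
Otherwise every consumer runs out of money before reaching market $i$, so
$p_i$ falls by $hp_i$, while $p_j$ falls by at most $hp_j$. In both cases
$p_i-p_j$ does not increase. In any other period it increases by at most
$O(h)$, and ii) follows.
\end{proof}

The next lemma is the only place where the number of regions matters. It
is proved in the appendix.

\begin{lemma}\label{lem:three}
Let $n\le3$.

\textup{i)} For any data there is only one stopped limit.

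\textup{ii)} At any positive price vector $\bar p$, either all compatible
regimes clear, or all compatible regimes that clear give the same
allocation.
\end{lemma}

\begin{proposition}\label{prop:three}
Let $n\le3$. For all priority lists and all data, $p^h$ converges
uniformly on bounded time intervals as $h\to0$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:three} i), the stopped paths converge to a path $P$. Let
$\tau\le\infty$ be the first time after which $P$ is constant. Then
$\liminf\tau_h\ge\tau$, which settles the case $\tau=\infty$. Assume
$\tau<\infty$ and put $\bar p=P(\tau)$.

Suppose that all regimes compatible with $\bar p$ clear there. Then
$|\dot P|\le C|P-\bar p|$ near $\bar p$, and Gronwall's inequality, applied
backwards from $\tau$, gives $p(0)=\bar p$. So $\tau_h=0$ for every $h$, and
convergence follows from \eqref{eq:after}.

Otherwise the compatible regimes that clear at $\bar p$ leave the same
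unspent money $\bar m$. At least one exists, since $\dot P=0$ after $\tau$.
Along any sequence on which $\tau_h$ is bounded, $p^h(\tau_h)\to\bar p$.
For small $h$ the regime used at $\tau_h$ is then compatible with $\bar p$
and, by continuity, clears at $\bar p$. So the unspent money at $\tau_h$
tends to $\bar m$. If $\bar m=0$, formula \eqref{eq:after} shows that
$p^h\to P$.

If $\bar m\ne0$, it remains to show that $\tau_h\to\tau$. Suppose instead
that $\tau_h>\tau+\varepsilon$ along a sequence. On
$[\tau,\tau+\varepsilon]$ the paths converge uniformly to $\bar p$, so for
small $h$ they use only regimes compatible with $\bar p$. Such a regime
cannot clear at $\bar p$: it would leave money unspent at all nearby
prices, and so would clear there by Lemma \ref{lem:freeze} i). Hence
$\sum_jp^h_j$ falls on $[\tau,\tau+\varepsilon]$ at a rate bounded away
from zero, a contradiction.
\end{proof}

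Proposition \ref{prop:three} shows that the two-region economy of
\cite{ISV} has a well-defined continuous-time limit, even when a consumer
keeps switching between suppliers, and that a third region does no harm.
It concerns bounded time intervals; we make no claim about $p^h(\infty)$
for $n\le3$.

\section{Price dynamics with four or more regions}\label{sec:four}

In the first example several prices approach a threshold together, and the
steady state records which of them crosses it first.

\begin{proposition}\label{prop:race}
Let $n\ge4$ and $k=n-2$. Fix any priority lists, distinct numbers
$\Lambda_1,\dots,\Lambda_k>1$ and $\varepsilon>0$. There are a region $b$
and a nonempty open set of data for which the following holds. As $h\to0$,
$\tau_h$ tends to a finite limit $\tau$, and $p_b^h(\infty)$ has exactly $k$
limit points $\Lambda'_1,\dots,\Lambda'_k$, with
$|\Lambda'_i-\Lambda_i|<\varepsilon$. For each $t>\tau$, the price
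$p_b^h(t)$ also has exactly $k$ limit points.
\end{proposition}

\begin{proof}
Choose any region $a$, let $b$ be last in its list, and call the other
regions $1,\dots,k$. Choose $q_b>0$ so small that all the numbers
$d_i=\frac12+q_b(\Lambda_i-1)$ are less than $1$. We take as base values
\begin{gather*}
\rho=p_a(0)=p_b(0)=1,\qquad Y_a=1,\quad q_a=k+1,\qquad
Y_i=2d_i,\quad q_i=1\quad(1\le i\le k),\\
Y_b=q_b+2\Big(k-\sum_i d_i\Big)+3k-\tfrac12 .
\end{gather*}
Let $Y,q,\rho,p_a(0),p_b(0)$ vary in a small neighbourhood of these values.
Put $\theta=p_a(0)+\rho$, $d_i=Y_i/\theta$, and
\[
M=Y_b-p_b(0)q_b-\theta\Big(q_a-\frac{Y_a}{p_a(0)}-\sum_i d_i\Big),\qquad
D(p_1,\dots,p_k)=\sum_i(p_i+\rho)q_i-M .
\]
At the base values $\theta=2$ and $D(\theta,\dots,\theta)=\frac12$. The
remaining initial prices are required to satisfy
\begin{equation}\label{eq:lac}
\theta<p_i(0)<\theta+\eta,\qquad
p_{i+1}(0)-\theta>30\,\big(p_i(0)-\theta\big),
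\end{equation}
where $\eta>0$ is small. This defines a nonempty open set of data. Below,
$h<\eta$, and the constants in $O(\cdot)$ depend on neither $h$ nor $\eta$.

\medskip\noindent\textbf{1)} \emph{The motion while $p_1,\dots,p_k>\theta$.}
Consumer $a$ spends everything at home, and consumer $b$ empties his own
market. Each consumer $i\in\{1,\dots,k\}$ spends everything on $d_i$ units
from market $a$. Consumer $b$ takes the rest of market $a$ and has $M$ left
for markets $1,\dots,k$. He is short of buying them out by $D$, which is
close to $\frac12$. So the only market not sold out is the one he ranks
last. This is a dearest market $j$, and
\[
p_j(t+h)=p_j-h\,\frac{p_j\,D(p_1,\dots,p_k)}{(p_j+\rho)q_j}.
\]
All other prices stay fixed. Thus one price moves in each period, and
exactly one of them, say $p_w$, is the first to become $\le\theta$. We call
$w$ the \emph{winner}. Since $w$ was a dearest market before this step, all
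of $p_1,\dots,p_k$ are then equal to $\theta+O(h)$.

\medskip\noindent\textbf{2)} \emph{The winner determines the steady state.}
Consumer $w$ now spends everything at home, on $Y_w/p_w<q_w$ units. For
consumer $b$ the cost of all that is available changes by
$\theta d_w-(p_w+\rho)Y_w/p_w=-\rho Y_w/p_w$. He can now afford all of it,
and is left with
\[
m_b=\rho d_w-D(\theta,\dots,\theta)+O(h)>0 .
\]
So the time $\tau_h$ has been reached. By \eqref{eq:after},
$p_b^h(\infty)=\Lambda'_w+O(h)$, where
\[
\Lambda'_w=p_b(0)+\frac{\rho d_w-D(\theta,\dots,\theta)}{q_b}.
\]
At the base values $\Lambda_w'=\Lambda_w$. In a small enough neighbourhood
these numbers are therefore distinct and within $\varepsilon$ of the
$\Lambda_w$.

\medskip\noindent\textbf{3)} \emph{Counting the steps.}
When market $j$ moves in part 1), we have
$p_i=\min\{p_i(0),p_j\}+O(h)$ for $i=1,\dots,k$. This is clear if $p_i$ has
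never moved. Otherwise market $i$ was a dearest one just before its last
move, so that $p_j-O(h)\le p_i\le p_j\le p_i(0)$. Hence the step of $p_j$
is $h\sigma_j(p_j)+O(h^2)$, where
\[
\sigma_j(x)=\frac{x\,D\big(\min\{p_1(0),x\},\dots,\min\{p_k(0),x\}\big)}
{(x+\rho)q_j}.
\]
For $|x-\theta|\le\eta$ the function $\sigma_j$ has Lipschitz constant
$O(1)$, and we may assume that it is within one per cent of $\frac13$. Put
\[
S_j(x)=\int_\theta^x\frac{dy}{\sigma_j(y)},\qquad s_j=S_j(p_j(0)).
\]
Each move of market $j$ lowers $S_j(p_j)$ by $h+O(h^2)$, and there are
$O(\eta/h)$ moves. If $\eta$ is small enough, then after $r$ moves of
market $j$,
\begin{equation}\label{eq:phase}
\big|S_j(p_j)/h-(s_j/h-r)\big|\le0.01 .
\end{equation}
In particular market $j$ moves $s_j/h+O(1)$ times in all, so
$\tau_h\to\tau=\sum_js_j$.

\medskip\noindent\textbf{4)} \emph{Every market wins for arbitrarily small
$h$.} Fix $w$. We require the fractional part of $s_j/h$ to lie in
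$[0.7,0.8]$ for $j=w$, and in $[0.2,0.3]$ for $j\ne w$. In terms of $1/h$,
the $j$th condition holds on intervals of length $0.1/s_j$ that recur with
period $1/s_j$. By \eqref{eq:lac} we have $s_{j+1}>20s_j$, so each interval
for $j$ contains one for $j+1$. All the conditions therefore hold together
for some arbitrarily small $h$.

Suppose that for such an $h$ the winner is $j\ne w$. Just before its last
move, $0<S_j(p_j)/h\le1+O(h)$ and $S_w(p_w)>0$. By \eqref{eq:phase},
$S_j(p_j)\le0.31h$ and $S_w(p_w)\ge0.69h$. Both $S_j(x)$ and $S_w(x)$ are
within two per cent of $3(x-\theta)$, so $p_w>p_j$. This is impossible,
because only a dearest market moves.

Thus the limit points of $p_b^h(\infty)$ are exactly the $\Lambda'_w$. By
\eqref{eq:after}, those of $p^h_b(t)$ for $t>\tau$ are the $k$ numbers
$p_b(0)+(1-e^{-(t-\tau)})(\Lambda'_w-p_b(0))$.
\end{proof}

In Proposition \ref{prop:race} each of the regions $1,\dots,k$ exports its
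own output and imports its consumption. The first of them to return to its
home market saves enough on transportation to end the deflation everywhere,
and the others go on importing for ever. The saving passes into the price
of region $b$. A race needs two runners besides $a$ and $b$, which is why
the example starts at four regions.

One might hope that only the end of the deflationary phase is ambiguous.
The next example shows that the speed of deflation can be ambiguous as
well. Let $n=4$, and number the regions $0,1,2,3$ so that consumer $3$ is
last in the list of market $0$. The base values are
\begin{equation}\label{eq:base}
\rho=1,\qquad Y=(2,57,57,12),\qquad q=(40,2,2,4),\qquad
p(0)=(2,3,3,\tfrac72).
\end{equation}
We write $c=p_0+\rho$ for the cost of importing from region $0$, and put
\[
U(c)=q_0+q_1+q_2-\frac{Y_0}{c-\rho}-\frac{Y_1+Y_2+Y_3}{c},\qquad
\kappa(c)=\frac{(c-\rho)\,U(c)}{c\,q_0}.
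\]
At the base values $U=1$ and $\kappa=\frac1{60}$, and nearby $\kappa$ is
strictly increasing in $c$. Let $\varphi(h)$ be the distance from
$\log(p_2(0)/p_1(0))/\log(1-h)$ to the nearest integer. If
$p_1(0)\ne p_2(0)$, then $\varphi(h)$ takes every value in $[0,\frac12]$
for arbitrarily small $h$.

\begin{proposition}\label{prop:speed}
There is $T>0$ such that the following holds for all data sufficiently
close to \eqref{eq:base} with $c(0)<p_1(0)<p_2(0)$. If $h\to0$ along a
sequence with $\varphi(h)\to\varphi$, then $p^h$ converges uniformly on
$[0,T]$. Up to the time $t_0=\log(p_2(0)/c(0))<T$ the limit does not depend
on $\varphi$. On $[t_0,T]$ it satisfies $p_1=p_2=c$ and
\begin{equation}\label{eq:ode}
\dot c=-\frac{c\,\kappa}{1+\nu},\qquad
\dot p_3=-p_3+\frac{c\,\big(\kappa\,(q_1+q_2)-\nu U\big)}{(1+\nu)\,q_3},
\qquad \nu=\kappa+\min\{\kappa,\varphi\}.
\end{equation}
In particular, for $t_0<t\le T$ the limit points of $p_0^h(t)$ as $h\to0$
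form an interval of positive length.
\end{proposition}

\begin{proof}
Choose $T$ so small that prices stay close to \eqref{eq:base} on $[0,T]$.

\medskip\noindent\textbf{1)} \emph{The equilibrium.}
Consumer $0$ spends everything at home, leaving about $39$ units. Consumer
$i\in\{1,2\}$ first empties his home market if $p_i\le c$, and buys nothing
there if $p_i>c$. The rest of his money goes to market $0$, where he is not
rationed, since he can pay for at most about $19$ units. Consumer $3$ goes
to market $0$ and then home. He goes no further, because $Y_3<p_3q_3$. Thus
market $3$ is never sold out, and $m=0$.

The amount that the consumers can pay for in market $0$ is close to $39$,
$41$ or $43$, according as none, one or both of $p_1,p_2$ exceed $c$. So
there are two kinds of period. In a \emph{free period}, $p_1,p_2\le c$;
these two prices stay fixed and $p_0$ falls. In a \emph{pause}, $p_0$ stays
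fixed, and each of $p_1,p_2$ that exceeds $c$ is multiplied by $1-h$. In
both cases
\begin{equation}\label{eq:p3}
p_3(t+h)=(1-h)p_3(t)+hE/q_3,
\end{equation}
where $E$, the spending of consumer $3$ at home, is $c$ times the unmet
demand in market $0$.

The path begins with pauses, whose total length tends to $t_0$. During
them $p_i(t)$ tends to $\max\{p_i(0)e^{-t},c(0)\}$ for $i=1,2$. Hence $E$
converges boundedly almost everywhere, and $p_3$ converges, to limits that
do not involve $\varphi$.

\medskip\noindent\textbf{2)} \emph{When later pauses occur.}
Put $\bar h=-\log(1-h)=h+O(h^2)$. We claim that at the start of each free
period $\log p_i$, for $i=1,2$, is the largest point of
$\log p_i(0)+\bar h\mathbb Z$ not exceeding $\log c$. This holds for the
first free period. Whenever it holds, $u_0=U(c)+O(h)$, so $\log c$ falls by
$h\kappa(c)+O(h^2)<\bar h$. At most one pause follows, and the claim holds
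again.

Let $\omega_r$ be the value of $(\log c)/\bar h$ at the start of the $r$th
free period. Then
\begin{equation}\label{eq:rot}
\omega_{r+1}=\omega_r-\kappa(c)+O(h).
\end{equation}
Market $i$ moves in a pause after this period exactly when
$(\omega_{r+1},\omega_r]$ meets $(\log p_i(0))/\bar h+\mathbb Z$. This
means that $\omega_r$ modulo $1$ lies in an arc of length $\kappa+O(h)$
starting at $(\log p_i(0))/\bar h$. The starting points of the two arcs are
$\varphi(h)$ apart, so their union has length $\nu+o(1)$. If the set of
markets moving in the pause is $I\subseteq\{1,2\}$, then
$E=c\,(\sum_{i\in I}q_i-U)+O(h)$. In free periods $E=0$.

\medskip\noindent\textbf{3)} \emph{Averaging.}
Use $s=rh$ as a clock. As a function of $s$, the cost $c$ converges to the
solution of $dc/ds=-c\kappa(c)$. Along this solution $\kappa$ is strictly
monotone, and hence irrational for almost every $s$.

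Let $\mathcal D_L(\kappa)$ be the largest difference, over all arcs of the
circle, between the length of the arc and the proportion of the points
$\kappa,2\kappa,\dots,L\kappa$ lying in it modulo $1$. It is continuous in
$\kappa$ and at most $1$. For irrational $\kappa$ it tends to $0$ as
$L\to\infty$, by Weyl's equidistribution theorem \cite{KN}. Divide the free
periods into blocks of $L$. By \eqref{eq:rot}, within a block the
$\omega_r$ differ from an arithmetic progression with difference $-\kappa$
by $O(L^2h)$. So within a block, up to an error
$2\mathcal D_L(\kappa)+o(1)$, a proportion $\nu$ of the free periods is
followed by a pause, and a proportion $\kappa$ by a move of each of markets
$1$ and $2$.

Sum over the blocks and let first $h\to0$, then $L\to\infty$. The errors
vanish by dominated convergence. The time elapsed since the first free
period, and the sum of the terms $hE$ over that time, converge respectively
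to
\[
\int(1+\nu)\,ds\qquad\text{and}\qquad
\int c\,\big(\kappa\,(q_1+q_2)-\nu U\big)\,ds .
\]
Together with the linear recursion \eqref{eq:p3}, this gives
\eqref{eq:ode}. For $t>t_0$ the solution $c(t)$ is continuous in
$\varphi\in[0,\frac12]$, and strictly increasing for
$\varphi\in[0,\frac1{100}]$. The last claim follows.
\end{proof}

The two importers in Proposition \ref{prop:speed} make brief visits to
market $0$ with their whole incomes, and each visit halts the deflation
there for one period. Visits that coincide cost one pause instead of two.
How often they coincide depends on the offset between two price grids,
which persists however fine the grids are.

A fifth region can make the effect permanent. For $n=5$, choose any region
as region $4$ and call the first foreigner in its list $0$. Number the
others so that consumer $3$ is behind consumers $1$ and $2$ in market $0$.

\begin{proposition}\label{prop:five}
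Let $n=5$. For any priority lists there is a nonempty open set of data for
which $\tau_h<\infty$ for all small $h$, and the limit points of
$p_3^h(\infty)$ form an interval of positive length. If consumer $3$ is
also behind consumers $1$ and $2$ in market $4$, then the limit points of
his long-run consumption form such an interval as well.
\end{proposition}

\begin{proof}
In \eqref{eq:base} replace $Y_0$ by $62$, and add $Y_4=1$, $q_4=31$,
$p_4(0)=1$. Put $\theta=p_4(0)+\rho$, and take nearby data with
$\theta<p_0(0)$ and $c(0)<p_1(0)<p_2(0)$.

Consumer $4$ spends everything at home. While $p_0>\theta$, consumer $0$
takes the remaining supply of market $4$, about $30$ units, and has a
constant sum close to $2$ left. So $p_4$ stays fixed, and regions
$0,\dots,3$ evolve as in Proposition \ref{prop:speed}. If the data are
close enough to the base values, $p_0$ reaches $\theta$ before time $T$ for
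all small $h$.

In the first period with $p_0\le\theta$, consumer $0$ spends everything at
home, on about $31$ units. Up to errors that are small with the
neighbourhood, total imports are then at most $9+2+2+4+30=47$, and
$\sum_jp_jq_j=137$. Total spending is thus at most about $184$, whereas
total income is about $189$. By Lemma \ref{lem:freeze}, the time $\tau_h$
has been reached. Moreover $m_3=0$, since consumer $3$ cannot afford $q_3$.
So $p_3$ never moves again.

If $\varphi(h)\to\varphi$, then $p_3^h(\infty)$ therefore tends to the
value of $p_3$ at $c=\theta+\rho$ along \eqref{eq:ode}. Along that system
\[
\frac{dp_3}{d(-\log c)}=\frac1\kappa\Big[-(1+\nu)p_3+
\frac{c}{q_3}\big(\kappa\,(q_1+q_2)-\nu U\big)\Big],
\]
with an initial value independent of $\varphi$. The right-hand side is
strictly decreasing in $\nu$. So the final value is continuous in $\varphi$
and strictly decreasing on $[0,\frac1{100}]$, which proves the first claim.

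Under the additional assumption, suppose that something is available to
consumer $3$ in market $0$ or market $4$ at time $\tau_h$. Then consumers
$1$ and $2$ have spent all their money, about $114$, in these two markets
and at home. But they can spend at most about $27+60+12=99$ there. Hence
consumer $3$ buys only at home, and consumes $Y_3/p_3^h(\infty)$ from
$\tau_h$ on.
\end{proof}

Propositions \ref{prop:three} and \ref{prop:race}--\ref{prop:five} together
give our main result.

\begin{theorem}\label{thm:main}
Consider the rule \eqref{eq:rule} for $n\ge2$ regions with a common
transportation cost and any fixed priority lists headed by the local
consumers.

\textup{I)} The paths $p^h$ converge uniformly on bounded time intervals as
$h\to0$ for all data if and only if $n\le3$.

\textup{II)} For $n\ge4$ and any $K>1$, there is a nonempty open set of
data on which the long-run price of one region has exactly $n-2$ limit
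points, any two of which differ by a factor greater than $K$.

\textup{III)} For $n=4$ there is a nonempty open set of data on which the
paths have a continuum of limits already in the deflationary phase. For
$n=5$ there is one on which the steady states have a continuum of limit
points.
\end{theorem}

\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\setcounter{subsection}{0}\setcounter{equation}{0}\setcounter{theorem}{0}

Here we prove Lemma \ref{lem:three}. Fix a positive price vector $\bar p$.
For part i) it suffices to show that two stopped limits $P,\hat P$ with
$P(\bar t)=\hat P(\bar t)=\bar p$ agree for a short time after $\bar t$.
During that time both are close to $\bar p$ and at most $\bar p$ in each
coordinate, and only regimes compatible with $\bar p$ have positive weight.
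Since every $G^R_j\le0$, the equality $\dot P_j=0$ forces market $j$ to be
sold out in each regime of positive weight. Throughout, $|\cdot|$ is the
$\ell^1$ norm.

Call consumer $i$ \emph{settled} if $\bar p_i<\min_j\bar p_j+\rho$, so that
he ranks his home market first near $\bar p$. The consumer of a cheapest
region is always settled. A settled consumer is \emph{poor} if
$Y_i<\bar p_iq_i$ and \emph{rich} otherwise. Near $\bar p$ a poor consumer
spends everything at home. After renaming the regions, one of the following
cases occurs.
\begin{enumerate}
\item[I)] All consumers, except possibly one, are settled and poor.
\item[II)] Consumer $0$ is settled and rich; or $n=3$ and
$\bar p_1,\bar p_2>\bar p_0+\rho$.
\item[III)] $n=3$, consumer $0$ is settled and poor, and
$\bar p_0+\rho=\bar p_1\le\bar p_2$. If $\bar p_1=\bar p_2$, consumer $1$
is ahead of consumer $2$ in market $0$.
\end{enumerate}

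\subsection{A uniqueness criterion}

The following criterion is a variant of the usual contraction argument for
oblique reflection; compare \cite{HR}.

\begin{lemma}\label{lem:crit}
Let $y_1,\dots,y_d$ be affine functions and $f,v_1,\dots,v_d$ Lipschitz
vector fields on a ball around $\bar p$. Suppose that there are constants
$A_r>0$ such that, for each $r$,
\begin{equation}\label{eq:crit}
|v_r|+A_r\nabla y_r\cdot v_r+\sum_{s\ne r}A_s|\nabla y_s\cdot v_r|\le0
\qquad\text{wherever }y_r=0 .
\end{equation}
Consider Lipschitz paths with $P(\bar t)=\bar p$ and
$\dot P=f(P)+\sum_r\alpha_r(t)v_r(P)$, where $\alpha_r\in[0,1]$ equals $0$
when $y_r(P)<0$ and $1$ when $y_r(P)>0$. Any two such paths agree after
$\bar t$ as long as they stay in the ball.
\end{lemma}

\begin{proof}
Put $\delta=P-\hat P$ and $\beta_r=\alpha_r-\hat\alpha_r$. Then
$\beta_r\nabla y_r\cdot\delta\ge0$. If $\beta_r\ne0$, the segment from $P$
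to $\hat P$ contains a point $p^r$ with $y_r(p^r)=0$. Hence
\[
\dot\delta=\sum_{r:\,\beta_r\ne0}\beta_r\,v_r(p^r)+O(|\delta|).
\]
At almost every time with $\beta_r\neq0$, the derivative of
$|\nabla y_r\cdot\delta|$ is
$\operatorname{sign}(\beta_r)\nabla y_r\cdot\dot\delta$; where
$\nabla y_r\cdot\delta=0$, both vanish almost everywhere. Put
$V=|\delta|+\sum_rA_r|\nabla y_r\cdot\delta|$. Then $\dot V$ is at most
$O(|\delta|)$ plus the sum over $r$ of $|\beta_r|$ times the left-hand side
of \eqref{eq:crit} at $p^r$. So $\dot V\le CV$, and $V=0$.
\end{proof}

Put $N_{sr}=\nabla y_s\cdot v_r(\bar p)$. For $d=1$, condition
\eqref{eq:crit} holds on a small ball if $N_{11}<0$. For $d=2$ it holds if
\begin{equation}\label{eq:two}
N_{11}<0,\qquad N_{22}<0,\qquad |N_{12}N_{21}|<N_{11}N_{22}.
\end{equation}
Indeed, we can then arrange $A_1|N_{11}|>A_2|N_{21}|$ and
$A_2|N_{22}|>A_1|N_{12}|$, and multiply both constants by a large number.

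\subsection{Proof of Lemma \ref{lem:three} in case I}

Only one consumer, say $k$, can buy abroad. The cost $B_j(p)=c_{kj}a_{kj}$
of all that is available to him in market $j$ does not depend on the
regime. His expenditures $E_j^R=c_{kj}x^R_{kj}$ have the sum
$\min\{Y_k,\sum_jB_j\}$. So either all compatible regimes clear or none
does, which gives ii).

Fix a time, put $J=\{j:P_j>\hat P_j\}$, and let $R,\hat R$ be compatible
with $P,\hat P$ respectively. We claim that
\begin{equation}\label{eq:mono}
\sum_{j\in J}E_j^R(P)\le\sum_{j\in J}E_j^{\hat R}(P).
\end{equation}
Otherwise, since the totals agree, there are $j\in J$ and $l\notin J$ with
$E_j^R(P)>E_j^{\hat R}(P)$ and $E_l^R(P)<E_l^{\hat R}(P)$. Under $R$,
consumer $k$ buys in $j$ without exhausting $l$, so he ranks $j$ before
$l$. Similarly he ranks $l$ before $j$ under $\hat R$. Thus
$c_{kj}\le c_{kl}$ at $P$ and $c_{kj}\ge c_{kl}$ at $\hat P$. This
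contradicts $P_j-\hat P_j>0\ge P_l-\hat P_l$.

Let $\psi_j(p_j)$ be a primitive of $q_jc_{kj}/p_j$. By Lemma
\ref{lem:limit} i),
$\frac{d}{dt}\psi_j(P_j)=\sum_R\lambda_R\big(E^R_j(P)-B_j(P)\big)$. So
\eqref{eq:mono} gives
\[
\frac{d}{dt}\sum_j\big(\psi_j(P_j)-\psi_j(\hat P_j)\big)^+\le C|P-\hat P|.
\]
Adding the symmetric inequality and using Gronwall's inequality gives i).

\subsection{Proof of Lemma \ref{lem:three} in case II}

If consumer $0$ is rich, he empties his market at all the prices under
consideration. Then $P_0=\hat P_0=\bar p_0$, and we fix $p_0$ at this value
in all formulae. In the other alternative everybody ranks market $0$ first.
Either way, the purchases in market $0$ do not depend on the regime. They
leave consumer $i$ a sum $M_i(p)$, Lipschitz in $p$, for the other markets.

If $n=2$, the whole allocation is independent of the regime and both claims
follow. If $n=3$, it depends only on how the consumers rank market $1$
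against market $2$. Consumers $0,1,2$ are indifferent between these markets
when $p_1-p_2$ equals $0,\rho,-\rho$ respectively. So at most one of them
is indifferent at $\bar p$. There are thus at most two allocations, which
gives ii). If nobody is indifferent, i) is immediate.

Let consumer $k$ be indifferent at $\bar p$, and put $y=c_{k1}-c_{k2}$. Let
$f$ be the velocity when he prefers market $1$, and $f+v$ the velocity when
he prefers market $2$. We claim that on $\{y=0\}$ this change does not
raise the sales of market $1$ and does not lower those of market $2$. It
follows that $\nabla y\cdot v=-|v|$ there, and Lemma \ref{lem:crit} with
$d=1$ gives i).

\textbf{1)} $k=0$. Consumers $1$ and $2$ go to their home markets first. If
one of them empties his market, the change has no effect. Otherwise both
are out of money, and the change only moves purchases of consumer $0$ from
market $1$ to market $2$.

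\textbf{2)} $k=1$; the case $k=2$ is symmetric. Consumers $0$ and $2$ go to
market $2$ first. The change does not lower the amount that consumer $1$
can pay for there, so the sales of market $2$ do not fall. Moreover
$x_{12}$ rises by some $\Delta\ge0$, $x_{22}$ is unchanged, and $x_{02}$
falls by at most $\Delta$. By Lemma \ref{lem:freeze} i), in both regimes
the sales of market $1$ equal
\[
\min\Big\{q_1,\ \sum_i\frac{M_i-c_{i2}x_{i2}}{c_{i1}}\Big\}.
\]
Since $c_{12}=c_{11}$ and $c_{02}<c_{01}$, this does not rise.

\subsection{Proof of Lemma \ref{lem:three} in case III}

Consumer $0$ spends everything at home. Consumer $1$ ranks market $2$ last.
Put $y=p_1-p_0-\rho$, and let $\xi=1$ if he ranks market $0$ before market
$1$, and $\xi=0$ otherwise.

Consumer $2$ always ranks market $0$ before market $1$. At $\bar p$ he may
be indifferent between his home market and a market $e$. This happens with
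$e=0$ if $\bar p_2=\bar p_1$, and with $e=1$ if $\bar p_2=\bar p_1+\rho$.
In these cases put $z=p_2-p_e-\rho$, and let $\zeta=1$ if he ranks $e$
before $2$, and $\zeta=0$ otherwise. If he is not indifferent, set
$\zeta=0$ and omit $z$.

We identify regimes with pairs $(\xi,\zeta)$. By Lemma \ref{lem:limit} ii),
both paths satisfy $y\le0$ and $z\le0$ after $\bar t$. So $\xi=1$ has
positive weight only when $y=0$, and $\zeta=1$ only when $z=0$. We need
three facts about prices near $\bar p$.

\medskip\noindent\textbf{(a)} \emph{On $\{z=0\}$, changing $\zeta$ from $0$
to $1$ moves between $0$ and $q_2$ units of consumer $2$'s purchases from
market $2$ to market $e$, and changes nothing else.}

The purchases of consumer $1$ in markets $0$ and $1$ do not depend on
$\zeta$. For $e=0$ this is because he is ahead of consumer $2$ in both. For
$e=1$ it is because consumer $2$ goes to market $0$ first in either regime.
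So the amounts available to consumer $2$ are unchanged, and he only
reorders two adjacent markets of equal cost. The units he releases in
market $2$ matter only if consumer $1$ reaches that market with money left.
But then consumer $1$ has emptied market $e$, and nothing is moved.

If either of the two regimes clears, the amount moved must be zero, since
the sales of a sold-out market cannot rise. So whether a regime clears at
$\bar p$, and its allocation if it does, depend on $\xi$ alone. This proves
ii).

\medskip\noindent\textbf{(b)} \emph{On $\{y=0\}$, changing $\xi$ from $0$
to $1$ moves some $\Delta\ge0$ units of consumer $1$'s purchases from market
$1$ to market $0$. If $\Delta=0$, nothing changes. If $\Delta>0$, he buys
nothing in market $2$ in either regime.}

Either consumer $1$ is ahead of consumer $2$ in market $0$, or consumer $2$
goes there first. So the amounts available to consumer $1$ in markets $0$
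and $1$ do not depend on $\xi$, and he only reorders two markets of equal
cost. If $\Delta=0$, the same allocation solves \eqref{eq:rec} for both
regimes. If $\Delta>0$, he cannot afford both available amounts, and so has
no money left for market $2$.

\medskip\noindent\textbf{(c)} \emph{On $\{y=0\}$, suppose that market $1$
is sold out under $(1,\zeta)$. Then every market sold out under $(1,\zeta)$
is sold out under $(0,\zeta)$.}

We may assume $\Delta>0$. Under $(1,\zeta)$ consumer $2$ then buys a
positive amount in market $1$. So he takes all that is available to him in
market $1$ and in the markets he ranks before it, including market $0$.
Since consumer $1$ obtains something in market $0$, he is ahead of consumer
$2$ there. Under $(0,\zeta)$ consumer $2$ therefore finds $\Delta$ more
units in market $0$ and $\Delta$ fewer in market $1$, at a total cost lower
by $\rho\Delta$. He again empties all these markets, and he has more money
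for market $2$ if it comes last. This proves (c).

\medskip
Let $U_0$ be the amount unsold in market $0$ at $\bar p$ under $(0,0)$.

\medskip\noindent\textbf{1)} $U_0>0$. Under $(0,0)$ both importers run out
of money at or before market $0$. Pass to $(1,0)$ at $\bar p$. Consumer $1$
was buying at home and had not exhausted market $0$, so $\Delta>0$. The
sales of market $0$ rise by $g=\min\{\Delta,U_0\}>0$, and consumer $2$
loses $\Delta-g$ units there. With the money released he buys $g_1\ge0$
more units in market $1$ and $g_2\ge0$ more in market $2$. These markets
are no cheaper for him, so $g_1+g_2\le\Delta-g$. If $e=0$, he has already
visited market $2$, so $g_2=0$. Put $\ell=\Delta-g_1>g_2$ and
$w_j=p_j/q_j$. The field $v_1=G^{(1,0)}-G^{(0,0)}$ then has the value
$(w_0g,\,-w_1\ell,\,w_2g_2)$ at $\bar p$.

Let $v_2$ have the component $w_eq_2$ in place $e$, the component $-w_2q_2$
in place $2$, and zero in the third place. By (a), both paths satisfy
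\[
\dot P=G^{(0,0)}(P)+\alpha_1v_1(P)+\alpha_2v_2(P),\qquad
\alpha_1,\alpha_2\in[0,1],
\]
with $\alpha_1=0$ when $y<0$ and $\alpha_2=0$ when $z<0$. We apply Lemma
\ref{lem:crit} with $y_1=y$ and $y_2=z$. We have
$N_{11}=-(w_1\ell+w_0g)<0$, which is enough if $z$ is absent. Otherwise
$N_{22}=-(w_e+w_2)q_2$ and $|N_{12}|=w_eq_2$. Moreover,
\[
|N_{21}|=w_0g\quad\text{if }e=0,\qquad
|N_{21}|=w_1\ell+w_2g_2\le(w_1+w_2)\ell\quad\text{if }e=1 .
\]
In both cases \eqref{eq:two} holds, and i) follows.

\medskip\noindent\textbf{2)} $U_0=0$. Consumer $i\in\{1,2\}$ reaches market
$0$ with the sum $Y_i$, or with $(Y_i-p_iq_i)^+$ if he goes home first. So
the total amount that the consumers can pay for there is smallest under
$(0,0)$, and it does not fall when prices fall. Market $0$ is therefore sold
out in every regime, and $P_0=\bar p_0$ after $\bar t$.

We claim that, for almost every time shortly after $\bar t$, a regime
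$(1,\zeta)$ of positive weight satisfies $G^{(1,\zeta)}(P)=G^{(0,\zeta)}(P)$.
At such times $y(P)=0$, that is, $P_1=\bar p_1$. Almost everywhere on this
set $\dot P_1=0$, so $(1,\zeta)$ sells out market $1$. There are three
possibilities.

\textbf{2a)} Consumer $2$ ranks market $2$ before market $1$. If
$\Delta=0$, the claim follows from (b). If $\Delta>0$, he buys in market
$1$ and so has emptied market $2$. Then $(1,\zeta)$ clears, and by (c) both
velocities are zero.

\textbf{2b)} He ranks market $1$ before market $2$, and
$\bar p_2=\bar p_1+\rho$. Then $\zeta=1$ and $z(P)=0$, so $P=\bar p$.
Almost everywhere on this set $\dot P=0$. Again $(1,\zeta)$ clears, and by
(c) both velocities are zero.

\textbf{2c)} $\bar p_2>\bar p_1+\rho$. We show that $\xi=1$ has weight zero
almost everywhere. Suppose not. As long as $(p_0,p_1)$ is near
$(\bar p_0,\bar p_1)$ and $p_2>p_1+\rho$, both importers rank market $2$
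last, so $u_0$ and $u_1$ depend only on $p_0$, $p_1$ and $\xi$. At
$(\bar p_0,\bar p_1)$ they vanish for $\xi=1$, and by (c) also for $\xi=0$.
Since $P_2\ge\bar p_2$ before $\bar t$, it follows that
\[
|\dot P_0|+|\dot P_1|\le C\big(|P_0-\bar p_0|+|P_1-\bar p_1|\big)
\]
for $t\le\bar t$, whenever the right-hand side is small. Gronwall's
inequality, applied backwards, gives $p_0(0)=\bar p_0$ and
$p_1(0)=\bar p_1$. So the stopped paths start exactly at the tie, which is
resolved in favour of the home market. They keep these two prices, and use
$\xi=0$, as long as $p_2>\bar p_1+\rho$. Along the sequence defining $P$,
this covers a fixed interval extending beyond $\bar t$. By Lemma
\ref{lem:limit} i), the weight of $\xi=1$ is zero there, a contradiction.

The claim is proved, and it applies equally to $\hat P$. If $z$ is absent,
both paths solve the Lipschitz equation $\dot P=G^{(0,0)}(P)$. Otherwise
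both satisfy $\dot P=G^{(0,0)}(P)+\alpha v(P)$, where
$v=G^{(0,1)}-G^{(0,0)}$, and $\alpha\in[0,1]$ vanishes when $z<0$. By (a),
$\nabla z\cdot v=-|v|$ on $\{z=0\}$, so Lemma \ref{lem:crit} gives i). This
completes the proof of Lemma \ref{lem:three}. \qed

\end{document}
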